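# SELECTING THE SAFEST DESIGN: ATTAINABLE ALLOCATIONS AND THE EXACT COST AT FIXED CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several designs can be simulated, each fails rarely, and the one least likely to fail must be found with error probability at most $\delta$. Bhattacharjee and Juneja (2024) described the allocation that solves the information theoretic lower bound as the failure probabilities vanish. We sharpen their theorem and then determine what algorithms can attain. When $\delta$ also vanishes, the correct allocation to a design far less safe than the second safest is obtained by rounding its prescribed number of failures up to an integer. One algorithm achieves this on all such designs while matching the lower bound on total cost. When $\delta$ is fixed and the two safest designs are well separated from each other and from the rest, we find the exact asymptotic minimax cost. For equal sampling costs it has a closed form at every $\delta<1/2$.

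## 1 INTRODUCTION

Suppose that $K$ simulation models have small, unknown failure probabilities $f_1<f_2\le\dots\le f_K$, and that we do not know which model is which. We sample them sequentially and must name the safest with probability at least $1-\delta$, at low expected cost. This is a fixed confidence best-arm identification problem.

Garivier and Kaufmann (2016) bounded the sample complexity of such problems from below by an allocation program, and matched the bound as $\delta\to0$ on a fixed instance. Kanarios et al. (2024) added sampling costs. At moderate confidence the program can be misleading (Simchowitz et al. 2017; Chen et al. 2017). For Gaussian arms, Aronow et al. (2026) determine the complexity in that range up to constant factors. Exact solutions at fixed error levels are known for simple hypotheses about one Poisson process (see Peskir and Shiryaev 2000). Poisson approximations for bandits with rare rewards are developed by Bhattacharjee et al. (2023) and Ba et al. (2026).

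The closest work is Bhattacharjee and Juneja (2024). Their Theorem 1 concerns the solution of the allocation program as the failure probabilities vanish. It gives limiting weights for the designs with $f_j=O(f_2)$, and weights of order $f_2/(f_j\log(f_j/f_2))$ for the others. They remark that the latter weights may be too small for any failure to be seen. We ask what replaces these weights, and what the true cost is when $\delta$ stays fixed.

An example shows both answers. Take unit costs and failure probabilities $\gamma^6,\gamma^3,\gamma$, with $\gamma\to0$. If $\delta=\gamma^3$, the program budgets $3/2$ failures for the worst design. We show that an algorithm whose total cost has the right order needs two, and that two suffice.

If instead $\delta=0.05$, the worst design can be dropped after one failure. The next design to fail is run until its third failure. The survivor is accepted if it lasts $20^{1/3}-1$ times as long without failing. This costs about $8.14/f_2$, and no algorithm does better uniformly over well separated instances. The lower bound used by Bhattacharjee and Juneja gives $5.76/f_2$.

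Our contributions are: 1) We replace the order estimate in their theorem by an asymptotic equality with a second-order term. 2) We prove matching lower and upper bounds on the allocation to each design, when rarity and confidence grow together at arbitrary relative rates. 3) We find the exact minimax cost at fixed $\delta$ in their regime $\mathbf U_1$.

Several of our tools are classical. Sampling until a set number of events was used for selection by Sobel and Weiss (1969). Our test is a Bernoulli version of the Poisson comparisons of Przyborowski and Wilenski (1940) and Cox (1953). Our backup procedure uses the discordant pairs of Wald (1947). The minimax lower bound uses a nearly scale invariant prior, in the Hunt–Stein tradition (see Kiefer 1957).

Section 2 recalls the lower bound. Section 3 states the results, Section 4 gives the algorithms, and Section 5 evaluates the exact cost. Complete proofs are in the appendices.

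## 2 BACKGROUND

An instance is a vector $f\in(0,1)^K$ with a unique smallest coordinate. Design $i$ produces independent failure indicators with mean $f_i$, at a known cost $c_i>0$ each. The number $K\ge2$ and the costs are fixed.

**$\delta$-correct algorithms:** Let $0<\delta<1/2$ and $L=\log(1/\delta)$. An algorithm sees only the indicators and may randomize. It is $\delta$-correct if, on every instance, it stops almost surely and selects the safest design with probability at least $1-\delta$. Write $N_i$ for its number of samples from design $i$, and $\tau_c=\sum_i c_iN_i$. By Wald's identity, $f_i\mathbb EN_i$ is the expected number of failures seen in design $i$.

Let $d$ be the Bernoulli Kullback–Leibler divergence. When design 1 is safest, put
$$I_j(t,s)=\inf_x\{t\,d(f_1,x)+s\,d(f_j,x)\}.$$
The infimum is attained at the weighted mean $(tf_1+sf_j)/(t+s)$. The allocation program is
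$$T^*=\min\Big\{\sum_i c_iy_i:\ y\ge0,\ I_j(y_1,y_j)\ge1\ \text{ for all } j\ge2\Big\}.\tag{1}$$
Let $y^*$ solve it and set $w_i^*=c_iy_i^*/T^*$. These are the weights of Bhattacharjee and Juneja (2024), and $T^*$ is their $1/V_c^*$.

Every $\delta$-correct algorithm with finite expected cost satisfies
$$I_j(\mathbb EN_1,\mathbb EN_j)\ge d(\delta,1-\delta)\quad(j\ge2),\qquad\text{hence}\qquad \mathbb E\tau_c\ge T^*d(\delta,1-\delta).\tag{2}$$
See Lemma 1 of Kaufmann et al. (2016) and the proof of Theorem 1 in Garivier and Kaufmann (2016). As $\delta\to0$, $d(\delta,1-\delta)=L-O(\delta L)$.

## 3 THE RARE EVENT REGIME

Let $0<f_1<f_2\le\dots\le f_K$ depend on $\gamma$, with $f_K\to0$ as $\gamma\to0$. Assume that the limits $\rho_i=\lim f_i/f_2\in[0,\infty]$ exist. No polynomial lower bound on $f_1$ is needed. Call design $i$ *close* if $\rho_i<\infty$, and *far* otherwise. Following Bhattacharjee and Juneja, we distinguish three regimes:

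- $\mathbf U_1$: $\rho_1=0$ and only designs 1 and 2 are close.
- $\mathbf U_2$: $\rho_1=0$ and some further design is close.
- $\mathbf N$: $\rho_1>0$.

Let $d_0(a,b)=a\log(a/b)-a+b$, and for close $j\ge2$ let $\hat I_j(t,s)=\inf_x\{t\,d_0(\rho_1,x)+s\,d_0(\rho_j,x)\}$. When $\rho_1<1$, consider program (1) on the close designs only, with $\hat I_j$ in place of $I_j$. Denote its value by $\hat T$ and its solution, which is unique by Lemma 1, by $\hat y$. For a far design $j$, put
$$\Lambda_j=\log(f_j/f_2),\qquad a_j=L/\Lambda_j.$$

**Theorem 1** Let $\gamma\to0$.

(a) For every far design $j$,
$$w_j^*=\frac{c_j}{T^*f_j}\left(\log\frac{f_j}{f_1+f_2/\Lambda_j}+O(1)\right)^{-1}.$$

(b) If $\rho_1<1$, then $f_2T^*\to\hat T$, and
$$w_i^*\to\frac{c_i\hat y_i}{\hat T}\quad(i\text{ close}),\qquad w_j^*\sim\frac{c_j}{\hat T}\,\frac{f_2}{f_j\Lambda_j}\quad(j\text{ far}).$$

**Remark 1** The convergence on close designs is due to Bhattacharjee and Juneja. The constant and the second-order term for far designs refine their result. In $\mathbf U_1$ we have $\hat I_2(t,s)=s\log(1+t/s)$, so
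$$\hat T=\min_{s>0}\ s\big(c_2+c_1(e^{1/s}-1)\big).\tag{3}$$
With unit costs, $\hat T=e$ and $w_2^*\to1/e$. If $\rho_1=1$, then $f_2T^*\ge c_1f_2/d(f_1,f_2)\to\infty$. In that case part (a) gives a smaller order than the one they state.

By Theorem 1, the program prescribes $f_jy_j^*L\sim a_j$ failures for a far design. The next theorem shows that this number has to be rounded up.

**Theorem 2** Suppose that $\rho_1<1$. In (a) and (b), let $\delta=\delta(\gamma)\to0$ at any rate, and fix any $\varepsilon\in(0,1)$.

(a) Take any $\delta$-correct algorithms, possibly tuned to $f(\gamma)$, with $\mathbb E\tau_c=O(L/f_2)$. For every far design $j$,
$$f_j\mathbb EN_j\ge(1-o(1))\,\lceil(1-\varepsilon)a_j\rceil.$$
If $\mathbb E\tau_c\sim T^*L$, then also $\mathbb EN_i\sim\hat y_iL/f_2$ for every close design $i$.

(b) Algorithm 1 is $\delta$-correct and satisfies $\mathbb E\tau_c\sim T^*L$. For every far design $j$,
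$$f_j\mathbb EN_j\le\lceil(1+\varepsilon)a_j\rceil+o(1).$$

(c) For fixed $\delta$, every $\delta$-correct algorithm has $f_j\mathbb EN_j\ge1-2\delta$ for all $j\ge2$. Algorithm 1 has $f_j\mathbb EN_j=O(1)$ for these $j$, and $f_2\mathbb E\tau_c=O(1)$.

**Remark 2** Suppose that $a_j$ has a limit in $[0,\infty]$ that is not a positive integer. Among algorithms that match the lower bound, the least attainable share of the cost for design $j$ is then
$$(1+o(1))\,\frac{\lceil a_j\rceil}{a_j}\,w_j^*.$$
The correction factor is unbounded as $a_j\to0$. For fixed $\delta$ and total cost $O(1/f_2)$, the least share is $\Theta(f_2/f_j)$, with no logarithm.

We now fix $\delta$ and drop the convention that the labels are ordered. Let $\mathbf U_1^{ij}(\gamma)$ be the set of instances with all coordinates at most $\gamma$, with $f_i\le\gamma f_j$, and with $f_j\le\gamma f_k$ for $k\ne i,j$. For a given algorithm, define
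$$R_{ij}=\lim_{\gamma\to0}\ \sup_{f\in\mathbf U_1^{ij}(\gamma)}f_j\,\mathbb E_f\tau_c.$$
The algorithm must still be $\delta$-correct on all instances. With $n$ ranging over the positive integers, let
$$\phi_{ij}(\mu)=\min_{n\ge1,\ r\ge0}\{n(c_j+c_ir)+\mu(1+r)^{-n}\},\qquad \Psi_{ij}(x)=\max_{\mu\ge0}\{\phi_{ij}(\mu)-\mu x\}.$$
Define the disjoint intervals
$$D_2=\Big[\big(\tfrac34\big)^8,\ \tfrac16\Big],\qquad D_n=\Big[\big(\tfrac{n+1}{n+2}\big)^{n(n+2)},\ \big(\tfrac n{n+1}\big)^{n^2}\Big]\quad(n\ge3).$$
Set $\Phi(\delta)=n\delta^{-1/n}$ on $D_n$ and $\Phi(1/2)=0$. Extend $\Phi$ to $(0,1/2]$ by linear interpolation.

**Theorem 3**

(a) With unit costs, for every $\delta\in(0,1/2)$,
$$\inf_{\delta\text{-correct algorithms}}\ \max_{i\ne j}R_{ij}=\Phi(\delta).$$

(b) With general costs, let $\delta\le1/(1+\sqrt{c_{\max}/c_{\min}})$. Consider the $\delta$-correct algorithms that stop only after every unselected design has failed at least once. Each of them has $R_{ij}\ge\Psi_{ij}(\delta)$ for all $i\ne j$. For every $\varepsilon>0$, one of them has $R_{ij}\le\Psi_{ij}(\delta)+\varepsilon$ for all $i\neq j$.

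**Remark 3** Let $\hat y_2$ minimize (3), and take $n=\lceil\hat y_2L\rceil$ and $r=e^{L/n}-1$. Then $\Psi_{12}(\delta)\le n(c_2+c_1r)=\hat TL+O(1/L)$, by Taylor expansion at the minimum. So in $\mathbf U_1$, letting $\gamma\to0$ first, the bound (2) on $f_2\mathbb E\tau_c$ is attainable up to an *additive* error that vanishes as $\delta\to0$.

**Remark 4** Three cases remain open. If $a_j$ tends to a positive integer $a$, Theorem 2 only places the least number of failures between $a$ and $a+1$. Theorem 2 excludes $\rho_1=1$. For fixed $\delta$ in $\mathbf U_2$ and $\mathbf N$, we obtain orders but not exact constants.

The proofs use four lemmas. Let $S_{i,n}$ be the index of the $n$th failure of design $i$, and let
$$G(n,s,m,t)=P\big(\mathrm{Bin}(n+m,\ s/(s+t))\ge n\big).$$
Note that $G$ decreases in $t$.

**Lemma 1** Let $\rho_1<1$. The solution $\hat y$ is unique and positive, and $f_2T^*\to\hat T$. If $y$ is feasible for (1) and costs $(1+o(1))T^*$, then $f_2y_i\to\hat y_i$ for every close $i$. The same holds if (1) is formed from any probabilities $g_i\in[0,1]$ with $g_i/f_2\to\rho_i$, and if some far designs are omitted.

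**Lemma 2** Let $f_j\le f_i$ with $i\neq j$, and let $n\ge1$ and $m\ge0$. For $u\in[0,1]$,
$$P\big(G(n,\,S_{j,n},\,m,\,S_{i,m+1}-m-1)\le u\big)\le u.$$
In particular, $P(S_{i,1}-1\ge rS_{j,n})\le(1+r)^{-n}$ for $r\ge0$.

**Lemma 3** For each $\alpha\in(0,1/2)$ there is an $\alpha$-correct procedure, Backup($\alpha$), that stops only after every unselected design has failed. If $f_1\le\rho f_2$ with $\rho<1$, and $f_2\le\dots\le f_K\le1/2$, it satisfies
$$\max(f_i,f_2)\,\mathbb EN_i\le C(K,\rho)\log(2/\alpha)\quad\text{for all }i.$$

**Lemma 4** Let $0<x\le1/(1+\sqrt{c_j/c_i})$. There is a random pair $(n,r)$, taking at most two values, such that
$$r\ge\sqrt{c_j/c_i},\qquad \mathbb E(1+r)^{-n}=x,\qquad \mathbb E[n(c_j+c_ir)]=\Psi_{ij}(x).$$

## 4 PROPOSED ALGORITHMS

The stopping thresholds of Garivier and Kaufmann (2016) and Kaufmann and Koolen (2021) grow with the number of samples, so they diverge as $\gamma\to0$. Lemma 2 allows a threshold that depends only on numbers of failures.

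In Algorithm 1, each design has one stream of samples. Steps 1–4 read it from the beginning and generate a sample only when it is first needed. This reuse matters, because one extra failure would spoil Theorem 2(b).

In a *race to $n$ failures*, the streams are read in parallel, one sample per round. A design leaves at its $n$th failure, and the race ends when at most one design is left.

**Algorithm 1: Race and Verify**

*Input:* $\delta$. Set $\ell=\lceil L\rceil+1$ and $k_0=\lceil\sqrt\ell\,\rceil$.

1. Race all designs to one failure, and let $H_1$ be the number of rounds. Set aside the designs that failed by round $H_1/\ell^5$. At least two designs are kept.
2. Race the kept designs to $k_0$ failures, and let $H_2$ be the number of rounds. If none is left, go to Step 5. Otherwise call the survivor $b$. It has the smallest failure frequency in this race. Solve (1) for the kept designs at these frequencies, with $b$ as the safest, to obtain $\tilde y$.
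3. Read $\lceil L\tilde y_b\rceil$ samples of $b$. Let $m$ of them be failures and $t$ be non-failures.
4. For each $j\ne b$, including those set aside, read its stream up to the first $n\geq1$ for which
$$G(n,S_{j,n},m,t)\le\frac{\delta}{2Kn(n+1)(m+1)(m+2)}.\tag{4}$$
Once this has happened for every $j\ne b$, select $b$ and stop.
5. Run Backup($\delta/2$) on fresh samples.

*Caps:* In Steps 3 and 4, go to Step 5 rather than read a stream beyond sample $\ell H_2$ or beyond its $\ell^2$-th failure.

Algorithm 2 isolates two designs at negligible cost and then performs a single test. Its Step 2 uses the square-root sampling rule of Kanarios et al. (2024). Here the rule ensures that sampling before the first failure does not overshoot the sizes that the test needs.

**Algorithm 2: Screen and Test**

*Input:* $\delta$ and a slack $\alpha\in(0,\delta/2)$. Set $x=\delta-2\alpha$. For each ordered pair, draw $(n_{ij},r_{ij})$ as in Lemma 4.

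1. Sample in rounds, dropping each design at its first failure, until at most two are left. Let $H$ be the number of rounds, with $H=0$ if $K=2$. If fewer than two are left, go to Step 4. Otherwise continue both through round $\lceil K/\alpha\rceil H$, and go to Step 4 if either fails.
2. Start fresh streams for these two designs, with sample counts $N'$. Repeatedly sample a design $k$ of the pair that minimizes $\sqrt{c_k}N'_k$, until one fails. Call that design $j$ and the other $i$.
3. Repeat the following. Sample $i$ until $N_i'\ge r_{ij}N_j'$, going to Step 4 at once if it fails. If $j$ has $n_{ij}$ fresh failures, select $i$ and stop. Otherwise sample $j$ once.
4. Run Backup($\alpha$) on fresh samples.

## 5 NUMERICAL ILLUSTRATION

Table 1 compares the exact constant with the two lower bounds, for unit costs in $\mathbf U_1$. The entries are evaluations of the formulas, not simulation results. The last column is the share $1/(1+r)$ that the optimal test gives to the second safest design. The allocation program gives $1/e\approx0.368$ at every $\delta$.

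Table 1: Limiting cost in units of $1/f_2$.

| $\delta$ | $e\log\frac1{2.4\delta}$ | $e\,d(\delta,1-\delta)$ | $\Phi(\delta)$ | $n$ | $\delta^{1/n}$ |
|---|---|---|---|---|---|
| 0.15 | 2.78 | 3.30 | 5.16 | 2 | 0.387 |
| 0.05 | 5.76 | 7.20 | 8.14 | 3 | 0.368 |
| 0.01 | 10.14 | 12.24 | 12.56 | 5 | 0.398 |
| 0.001 | 16.40 | 18.74 | 18.78 | 7 | 0.373 |

## A PROOF OF LEMMA 1

We first collect elementary facts. Since $d(a,b)=d_0(a,b)+d_0(1-a,1-b)$,
$$d_0(a,b)\le d(a,b)\le d_0(a,b)+\frac{(a-b)^2}{1-b}.\tag{5}$$
The functions $I_j$ and $\hat I_j$ are continuous, concave, nondecreasing and homogeneous of degree one. They vanish when either argument is zero. Hence, in both programs, every solution is positive and makes every constraint tight.

For $t,s>0$, the weighted mean is the unique minimizer in $\hat I_j$, and it lies strictly between $\rho_1$ and $\rho_j$. It follows that $\hat I_j(t,s)$ is strictly increasing in $s$. Finally, if $f_1\le\rho f_j$ with $\rho<1$, then
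$$I_j(1,1)\ge d_0\big(f_j,\tfrac{f_1+f_j}2\big)\ge f_j\,d_0\big(1,\tfrac{1+\rho}2\big).\tag{6}$$

*Uniqueness.* If $y$ and $y'$ solve the limiting program, so does their midpoint. Constraint $j$ is tight at all three points. The minimizing $x$ for the midpoint must therefore also minimize for $y$ and for $y'$. This gives $y_j/y_1=y_j'/y_1'$. Homogeneity and tightness then give $y=y'$.

*Convergence.* For close $j\geq2$, (5) and the weighted mean formula show that $I_j/f_2\to\hat I_j$ uniformly on bounded sets. For far $j$ and $t,s>0$, (6) gives $I_j(t,s)/f_2\to\infty$.

Fix $\varepsilon>0$. The vector with close coordinates $(1+\varepsilon)\hat y_i/f_2$ and far coordinates $\varepsilon/f_2$ is therefore eventually feasible. Thus $\limsup f_2T^*\le\hat T$.

Now take $y$ as in the statement. The vector $f_2y$ is bounded. The close coordinates of any limit point are feasible for the limiting program and cost at most $\hat T$, so they equal $\hat y$. Taking $y=y^*$ also gives $f_2T^*\to\hat T$.

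The argument uses only the limits of the rescaled probabilities, and the limiting program does not involve the far designs. This proves the last assertion. ∎

## B PROOF OF LEMMA 2

Let $\lambda_i=-\log(1-f_i)$. Represent the gaps between failures of design $i$ as $\lceil E/\lambda_i\rceil$, with independent standard exponentials $E$. Since $\lambda_j\le\lambda_i$, there are independent gamma variables $\Gamma_n$ and $\Gamma'_{m+1}$, of the indicated shapes, with
$$S_{j,n}\ge\Gamma_n/\lambda_j,\qquad S_{i,m+1}-m-1\le\Gamma'_{m+1}/\lambda_j.$$
Call the left sides $s$ and $t$. Then $s/(s+t)\ge B:=\Gamma_n/(\Gamma_n+\Gamma'_{m+1})$.

The variable $B$ is Beta$(n,m+1)$, with distribution function $F(x)=P(\mathrm{Bin}(n+m,x)\ge n)$. Hence $G(n,s,m,t)\ge F(B)$, and $F(B)$ is uniform. The last assertion follows from $G(n,s,0,t)=(1+t/s)^{-n}$. ∎

## C PROOF OF LEMMA 3

The procedure runs stages $n=2,4,8,\dots$. In stage $n$, every pair of designs is sampled side by side, on fresh samples, until there have been $n$ rounds in which exactly one of the two fails. Design $i$ *beats* $j$ if $j$ is the one that failed in at least
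$$n/2+\sqrt{(n/2)\log(Kn/\alpha)}$$
of these rounds. A design that beats all others in a stage is selected. In particular, all others have failed.

Let design 1 be safest, with $f_1\le\rho f_j$ for all $j\geq 2$ and some $\rho<1$. In a counted round of the pair $\{1,j\}$, design $j$ is the one that fails with probability at least $1/(1+\rho)>1/2$. By Hoeffding's inequality, $j$ beats 1 in stage $n$ with probability at most $\alpha/(Kn)$. Summing over $j$ and $n$ bounds the error by $\alpha$.

The same inequality gives an $n_0\le C'(K,\rho)\log(2/\alpha)$ such that design 1 beats all others with probability at least $3/4$ in every stage $n\ge n_0$. So the procedure stops almost surely, and the expected sum of $n$ over executed stages is $O(n_0)$.

In stage $n$, the pair $\{i,j\}$ takes $n/(f_i+f_j-2f_if_j)$ rounds on average. When $f_K\le1/2$, this is at most $n/\max(f_i,f_j)\le n/\max(f_i,f_2)$. The bound follows. ∎

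## D PROOF OF LEMMA 4

Write $\phi=\phi_{ij}$. For fixed $n$, the best $r$ satisfies
$$(1+r)^{n+1}=\max(1,\mu/c_i).\tag{7}$$
The resulting value is concave and continuously differentiable in $\mu$, with derivative $(1+r)^{-n}$. It is at least $nc_j$, so locally only finitely many $n$ matter.

We have $\phi(\mu)=c_j+\mu$ for $\mu\le c_i$, and $\phi(\mu)=O(\sqrt\mu)$ as $\mu\to\infty$. Hence $\phi(\mu)-\mu x$ has a maximizer $\mu>0$. There, $x$ lies between the one-sided derivatives of $\phi$. Each of these equals $(1+r)^{-n}$ for a minimizing pair. Mix the two pairs so that $\mathbb E(1+r)^{-n}=x$. The mean cost is then $\phi(\mu)-\mu x=\Psi_{ij}(x)$.

It remains to bound $r$. Suppose a minimizing pair has $n\ge2$. Compare it with $(n-1,r')$, where $1+r'=(1+r)^{n/(n-1)}$. The terms involving $\mu$ agree, so
$$\frac{c_j}{c_i}\le(n-1)r'-nr\le\frac{n}{2(n-1)}\,r^2\le r^2.$$
The middle inequality is Taylor's theorem, with exponent $n/(n-1)\in(1,2]$.

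If a pair with $n=1$ is mixed with such a pair, (7) shows that its $r$ is at least as large. If only $n=1$ is used, then $r=1/x-1\ge\sqrt{c_j/c_i}$. ∎

## E PROOF OF THEOREM 1

(a) Write $y=y^*$, $\Lambda=\Lambda_j$, $\nu=f_jy_j$ and $z=f_1+f_2/\Lambda$. We must show that $1/\nu=\log(f_j/z)+O(1)$. Take $\gamma$ small enough that $\Lambda\ge2$ and $f_K\le1/4$. We use the bounds
$$d(a,x)\le2(x-a)\quad(a\le x\le\tfrac12),\qquad d(a,x)\le a\log(a/x)\quad(x\le a).$$

Let $x_j$ be the weighted mean in constraint $j$. Constraints $j$ and 2 are tight, so
$$y_1d(f_1,x_j)\le1\le y_1d(f_1,f_2).$$
Thus $x_j\le f_2$ and $1/y_1\le2f_2$. (A bound of the first kind also underlies Lemma 3 of Bhattacharjee and Juneja.) By (5),
$$1\ge y_jd(f_j,x_j)\ge\nu\big(\log(f_j/x_j)-1\big).\tag{8}$$
It follows that $\nu\le2/\Lambda$, and then that $x_j\le f_1+\nu/y_1\le4z$. Using (8) again gives $1/\nu\ge\log(f_j/z)-1-\log4$.

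For the reverse bound, first suppose $f_1>f_2/2$. Then $z\le2f_1$, and taking $x=f_1$ in $I_j$ gives $1\le\nu\log(2f_j/z)$. If $f_1\le f_2/2$, then (6) gives $T^*=O(1/f_2)$, so $y_1=O(1/f_2)$. Taking $x=z$ gives
$$1\le O(1/\Lambda)+\nu\log(f_j/z).$$
Since $\log(f_j/z)\le2\Lambda$, the claim follows.

(b) Combine Lemma 1 with part (a) and $\log(f_j/z)=\Lambda+O(\log\Lambda)$. ∎

## F PROOF OF THEOREM 2

**(a)** Write $\Lambda=\Lambda_j$ and $\kappa=f_2/\Lambda$. Form an alternative instance by replacing $f_1$ with $f_1+\kappa$ and $f_j$ with $\kappa$. For small $\gamma$, its unique safest design is $j$.

Let $A$ be the event that the algorithm selects 1, that $N_1\le\sqrt\Lambda\,L/f_2$, and that design $j$ fails fewer than $(1-\varepsilon)a_j$ times. Consider the likelihood ratio of the alternative to the true instance. A non-failure of design 1 contributes a factor of at least $e^{-2\kappa}$. A failure of design $j$ contributes $e^{-\Lambda}/\Lambda$. All other factors are at least one. On $A$ the ratio is therefore at least
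$$\exp\{-2L/\sqrt\Lambda-(1-\varepsilon)a_j(\Lambda+\log\Lambda)\}=e^{-(1-\varepsilon+o(1))L}.$$
Under the alternative, $A$ has probability at most $e^{-L}$. So $P(A)\to0$ under the true instance.

By Markov's inequality, $P(N_1>\sqrt\Lambda\,L/f_2)\to0$. The error probability also tends to zero. Hence design $j$ fails at least $\lceil(1-\varepsilon)a_j\rceil$ times with probability $1-o(1)$, and Wald's identity gives the first claim.

By (2), the vector $(\mathbb EN_i/d(\delta,1-\delta))_i$ is feasible for (1). Lemma 1 gives the second claim.

**(b)** *Correctness.* Suppose that Step 4 selects $i$ while the safest design is $j\ne i$. Then (4) holds for some $n,m$ and some $t\le S_{i,m+1}-m-1$. Apply Lemma 2 and sum over $i$, $n\ge1$ and $m\ge0$. The total probability is at most $\delta/2$. The backup adds at most $\delta/2$. Every step ends almost surely.

*A crude bound.* Let $N_i^\circ$ count the samples generated in Steps 1–4. Both $H_1$ and $H_2$ are at most $\max_{j\ge2}S_{j,k_0}$. The caps give
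$$N_1^\circ\le\ell\max_{j\ge2}S_{j,k_0},\qquad N_j^\circ\le S_{j,\ell^2}\quad(j\ge2).$$
Since $\mathbb E(f_jS_{j,n})^2\le2n^2$,
$$\big\|\max(f_i,f_2)N_i^\circ\big\|_2=O(\ell^2)\quad\text{for all }i.\tag{9}$$

We will show that, outside an event of probability $O(\ell^{-5})$ determined by the original streams, the algorithm stops in Step 4. By (9), Cauchy–Schwarz and Lemma 3, such an event contributes $o(1)$ to each $\max(f_i,f_2)\mathbb EN_i$. In the rest of the proof we discard a bounded number of events of this probability. All $o(1)$ terms have deterministic bounds.

*Concentration.* If $X$ is binomial with mean at most $v$, and $0<\zeta\le1$, then
$$P(|X-\mathbb EX|\ge\zeta v)\le2e^{-\zeta^2v/3}.\tag{10}$$
Taking $\zeta=\ell^{-1/8}$ lets us use the following two estimates.

- For a deterministic $n\ge k_0$, we have $S_{j,n}=(1+o(1))n/f_j$.
- For a deterministic $u\ge k_0/(2f_2)$, design 1 has $(\rho_1+o(1))f_2u$ failures in its first $u$ samples.

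By monotonicity, the second estimate also applies to a random $u$ that lies between two such deterministic values whose ratio tends to one.

*Step 1.* If a close design $i$ is set aside, then $S_{i,1}\le\ell^{-5}\max_{j\ne1,i}S_{j,1}$. By independence, this has probability at most $Kf_i/(f_2\ell^5)=O(\ell^{-5})$.

Also, $H_1\ge\min(S_{1,1},S_{2,1})$. So a design with $f_j\ge\ell^{10}f_2$ is kept with probability at most $2f_2\ell^5/f_j\le2\ell^{-5}$. We may thus assume that all close designs are kept, and that every kept far design has $\Lambda_j<10\log\ell$.

*Steps 2 and 3.* The largest $S_{j,k_0}$ over kept $j\ge2$ is $(1+o(1))k_0/f_2$. By that round, design 1 has $(\rho_1+o(1))k_0<k_0$ failures. Hence $b=1$ and $H_2\sim k_0/f_2$. The observed frequencies, divided by $f_2$, converge to the $\rho_i$.

Lemma 1 applies along any sequence of such outcomes, so $f_2\tilde y_1\to\hat y_1$ uniformly. Consequently
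$$t=(\hat y_1+o(1))L/f_2,\qquad m=(\rho_1\hat y_1+o(1))L.$$
No cap is reached, because $\ell H_2\sim L^{3/2}/f_2$. For $n\le\ell^2$, the threshold in (4) is $e^{-(1+o(1))L}$.

*Step 4, close $j\ge2$.* Let $n_j=\lceil(1+\varepsilon)\rho_j\hat y_jL\rceil$. Then $s=S_{j,n_j}\sim(1+\varepsilon)\hat y_jL/f_2$, and $n_j/s>m/t$. With $x=(n_j+m)/(s+t)$, the Chernoff bound for a binomial tail gives
$$-\log G(n_j,s,m,t)\ge n_j\log\frac{n_j}{sx}+m\log\frac m{tx}=\big(\hat I_j(\hat y_1,(1+\varepsilon)\hat y_j)+o(1)\big)L.$$
The constant exceeds one, by the strict monotonicity noted in Appendix A. So (4) holds at $n_j$.

*Step 4, far $j$.* Let $n_j=\lceil(1+\varepsilon)a_j\rceil$. For small $\gamma$ we have $n_j\le L$ and $\Lambda_j\ge4$. By (10) with $\zeta=1/2$,
$$P(S_{j,n_j}>n_j\Lambda_j/f_j)\le2e^{-n_j\Lambda_j/12}\le2e^{-L/12}.$$
Discard this event, and put $s=S_{j,n_j}$. Since $(n_j+m)/t=O(f_2)$,
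$$G(n_j,s,m,t)\le\binom{n_j+m}{n_j}\Big(\frac st\Big)^{n_j}\le\Big(\frac{e(n_j+m)s}{n_jt}\Big)^{n_j}\le\big(C\Lambda_je^{-\Lambda_j}\big)^{n_j}\le e^{-(1+\varepsilon/2)L}$$
for small $\gamma$. So (4) again holds at $n_j$.

*Conclusion.* In both cases $n_j=O(L)$ and $S_{j,n_j}=O(L/f_2)$, so no cap is reached. Every kept $j\ge2$ has $n_j\ge k_0$. For far designs this follows from $\Lambda_j<10\log\ell$. A design that was set aside has been read only to its first failure before Step 4.

Therefore, outside the discarded events, $N_j\le S_{j,n_j}$ for all $j\ge2$, and $N_1=(\hat y_1+o(1))L/f_2$. Since $\mathbb ES_{j,n}=n/f_j$, we obtain $f_j\mathbb EN_j\le n_j+o(1)$.

The far designs cost $o(L/f_2)$ in total. Thus $\mathbb E\tau_c\le(1+\varepsilon+o(1))\hat TL/f_2$. The algorithm does not depend on $\varepsilon$, so (2) and Lemma 1 give $\mathbb E\tau_c\sim T^*L$.

**(c)** Replace $f_j$ by $f_1/2$. This makes $j$ safest, and it does not reduce the probability of any run in which $j$ never fails. Hence $P(\text{select }1,\ j\text{ never fails})\le\delta$. Design $j$ therefore fails with probability at least $1-2\delta$. The upper bounds follow from (9) and Lemma 3, since $\ell$ is now fixed. ∎

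## G PROOF OF THEOREM 3

**Evaluation for unit costs.** Drop the subscripts on $\phi$ and $\Psi$. By (7), for $\mu\ge1$,
$$\phi(\mu)=\min_{n\ge1}\,(n+1)\mu^{1/(n+1)}.$$
Terms $n$ and $n+1$ cross at $\mu_n=\big(\frac{n+2}{n+1}\big)^{(n+1)(n+2)}$, and this sequence increases. So term $n\ge2$ is minimal on $[\mu_{n-1},\mu_n]$, where its slope is $\mu^{-n/(n+1)}$.

When $\delta$ is one of these slopes, $\Psi(\delta)=n\delta^{-1/n}$. Between consecutive ranges of slopes, the maximizer stays at a crossing point and $\Psi$ is linear. Hence $\Psi=\Phi$ on $(0,1/6]$.

The point $\bar\mu=6^{3/2}$ lies in $(\mu_1,\mu_2)$. It satisfies $\phi(\bar\mu)=\bar\mu/2$ and $\phi'(\bar\mu)=1/6$. By concavity, $\phi(\mu)\le\mu/2$ for $\mu\ge\bar\mu$. Also, $\Phi(\delta)=\bar\mu(1/2-\delta)$ on $[1/6,1/2]$. It follows that
$$\sup_{\mu\ge0}\big\{\min(\phi(\mu),\mu/2)-\mu\delta\big\}\ge\Phi(\delta).\tag{11}$$
Indeed, for $\delta\le1/6$ the maximizer defining $\Psi(\delta)$ is at least $\bar\mu$. For $\delta>1/6$, take $\mu=\bar\mu$.

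**Lower bounds.** Fix a $\delta$-correct algorithm, the pair $(1,2)$, and a small $\gamma$. Let $\bar R_{12}$ be the supremum of $f_2\mathbb E\tau_c$ over $\mathbf U_1^{12}(\gamma)$. We may assume it is finite. Put $v_0=\gamma^2$. Let $P_{u,v}$ be the law of a run when $f_1=u$, $f_2=v$, and all other failure probabilities equal $\gamma$.

A *record* $h$ lists the designs sampled in a finished run, the outcomes, and the selection. There are countably many records, and
$$P_{u,v}(h)=q(h)\,u^m(1-u)^t\,v^n(1-v)^s.$$
Here $m,t$ count the failures and non-failures of design 1, and $n,s$ count those of design 2. The factor $q(h)$ does not depend on $(u,v)$.

Two boundary facts hold for $0<v\le v_0$. First, the expected cost up to any fixed number of samples is continuous in $u$. So $v\,\mathbb E_{0,v}\tau_c\le\bar R_{12}$, and the algorithm stops almost surely under $P_{0,v}$. Second, approaching the tie from either side and using Fatou's lemma gives
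$$P_{v,v}(\text{stop and select }1)\le\delta,\qquad P_{v,v}(\text{stop})\le2\delta.\tag{12}$$

Let $B_0$ be the set of records with $m=n=0$. Let $B_2$ be those with $m=0<n$, and $B_1$ those with $n=0<m$. Put $p=P_{0,0}(B_0)$. Then $P_{0,v}(B_2)=1-P_{0,v}(B_0)\ge1-p$.

For $\theta\in(0,1)$, let $\pi(dv)=\theta v_0^{-\theta}v^{\theta-1}dv$ on $(0,v_0)$. This is a probability measure. Define
$$Q(h)=\int P_{0,v}(h)\,d\pi,\qquad Q'(h)=\int P_{v,v}(h)\,d\pi,\qquad M(h)=\int vP_{0,v}(h)\,d\pi.$$
Then $Q(B_2)\ge1-p$ and $\sum_h\tau_c(h)M(h)\le\bar R_{12}$.

*The cost of a record.* Let $h\in B_2$. Integrating the derivative of $v^{n+\theta}(1-v)^s$ over $(0,v_0)$ gives
$$s\int\frac v{1-v}P_{0,v}(h)\,d\pi=(n+\theta)Q(h)-\theta P_{0,v_0}(h).$$
Call $h$ *regular* if $Q(h)>\sqrt\theta\,P_{0,v_0}(h)$. The other records of $B_2$ have total $Q$-mass at most $\sqrt\theta$. Put $\beta=(1-v_0)(1-\sqrt\theta)$. For regular $h$, the identity gives $sM(h)\ge\beta nQ(h)>0$. With $r=t/s$, we obtain
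$$\tau_c(h)M(h)\ge\beta\,n(c_2+c_1r)\,Q(h).\tag{13}$$

*Its probability under a tie.* In the integral for $Q'(h)$, keep only the interval $(0,v_0/(1+r))$ and rescale it to $(0,v_0)$. Bernoulli's inequality gives $(1-v/(1+r))^{1+r}\ge1-v$. Since $s+t=s(1+r)$,
$$Q'(h)\ge(1+r)^{-n-\theta}Q(h).\tag{14}$$

*Combining the two.* Fix $\mu\ge0$ and write $\phi=\phi_{12}(\mu)$. If $c_1r>\phi$, then (13) alone is at least $\beta\phi Q(h)$. Otherwise $(1+r)^{-\theta}\ge(1+\phi/c_1)^{-\theta}$. In either case, (13), (14) and the definition of $\phi$ give
$$\tau_c(h)M(h)+\mu Q'(h)\ge\beta\,(1+\phi/c_1)^{-\theta}\,\phi\,Q(h).$$
Summing over regular records yields, as $\theta\to0$,
$$\bar R_{12}+\mu Q'(B_2)\ge(1-v_0)(1-p)\,\phi_{12}(\mu)-o(1).\tag{15}$$

For an algorithm as in part (b), $p=0$, and every possible record in $B_2$ selects design 1. So $Q'(B_2)\le\delta$ by (12). Let $\theta\to0$, then $\gamma\to0$, and maximize over $\mu$. This gives $R_{12}\ge\Psi_{12}(\delta)$. The other pairs are identical.

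For part (a), we may assume that $\bar R_{21}$ is also finite. Add (15) to its counterpart for $(2,1)$. By (12),
$$Q'(B_1)+Q'(B_2)\le2\delta-Q'(B_0).$$
As $\theta\to0$, the measure $\pi$ concentrates at zero, so $Q'(B_0)\to p$ by dominated convergence. Therefore
$$\frac{\bar R_{12}+\bar R_{21}}2\ge(1-p)(1-v_0)\phi(\mu)+p\,\frac\mu2-\mu\delta\ge\min\Big\{(1-v_0)\phi(\mu),\frac\mu2\Big\}-\mu\delta.$$
Letting $\gamma\to0$ and using (11) gives $\max(R_{12},R_{21})\ge\Phi(\delta)$.

**Correctness of Algorithm 2.** Let $b$ be the safest design of an arbitrary instance. If Step 1 passes on a pair that omits $b$, then some $i\neq b$ has $S_{i,1}-1\ge\lceil K/\alpha\rceil S_{b,1}$. By Lemma 2, this has probability at most $\alpha$.

If the pair is $\{i,b\}$, selecting $i$ in Step 3 requires $S_{i,1}-1\ge r_{ib}S_{b,n_{ib}}$ in the fresh streams. By Lemmas 2 and 4, this has conditional probability at most $x$. The backup adds at most $\alpha$. The total error is at most $x+2\alpha=\delta$. The algorithm stops almost surely, and only after every unselected design has failed.

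**Cost of Algorithm 2.** Take $f\in\mathbf U_1^{12}(\gamma)$ with $\gamma\le1/2$. The constants below may depend on $\alpha$, $\delta$, $K$ and the costs, but not on $f$.

Let $Z=\max_{k\ge3}S_{k,1}$, with $Z=0$ if $K=2$. Then $H\le Z$ and $\mathbb EZ\le K\gamma/f_2$. So Step 1 has expected cost $O(\gamma/f_2)$. It passes on the pair $\{1,2\}$ unless one of these two designs fails within $\lceil K/\alpha\rceil Z$ samples. That event has probability $O(\gamma)$.

Suppose the pair is $\{1,2\}$, and let $S$ be the index of the $n_{12}$-th fresh failure of design 2. Whichever design fails first, $N_2'\le S$. We claim that design 1 is sampled only when $N_1'\le r_{12}N_2'$.

- In Step 2, this follows from $r_{12}\ge\sqrt{c_2/c_1}$.
- In Step 3 with $i=1$, it is the sampling rule.
- In Step 3 with $i=2$, design 1 is sampled only when $N_2'\ge r_{21}N_1'$, and $r_{12}r_{21}\ge1$.

Hence $N_1'\le r_{12}S+1$. The expected cost of Steps 2 and 3 is at most
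$$\mathbb E[(c_2+c_1r_{12})S]+c_1=\Psi_{12}(x)/f_2+c_1.\tag{16}$$
These steps lead to the backup only if design 1 fails within $r_{12}S+1$ samples, which has probability $O(\gamma)$.

The derivation of (16) did not use the order of the two failure probabilities. Any other pair contains a design with failure probability at least $f_2$, so its conditional expected cost is $O(1/f_2)$. By Lemma 3, the backup also has conditional expected cost $O(1/f_2)$. Both occur with probability $O(\gamma)$. Thus
$$f_2\mathbb E\tau_c\le\Psi_{12}(\delta-2\alpha)+O(\gamma).$$
The same holds for every ordered pair. Each $\Psi_{ij}$ is convex and finite on $(0,1)$, hence continuous. Letting $\alpha\to0$ proves part (b), and part (a) for $\delta\le1/6$.

Finally, take unit costs and $\delta>1/6$. Choose $\alpha$ so that $x>1/6$, and put $g=3x-1/2\in(0,1)$. Once Step 1 has passed on a pair, select one of its two designs uniformly at random with probability $g$. Otherwise continue with $(n,r)=(2,\sqrt6-1)$.

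Given a pair that contains the safest design, the error outside the backup is at most $g/2+(1-g)/6=x$. So the modified algorithm is $\delta$-correct. Since $r\ge1$, the cost analysis above applies and gives
$$R_{ij}\le(1-g)\,2\sqrt6=6^{3/2}(1/2-x)=\Phi(x).$$
Letting $\alpha\to0$ completes the proof. ∎
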